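\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}{\Lambda_+}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\title{Automorphisms of derivative relaxations of homogeneous cones, and semi-homogeneous counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
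Ito and Louren\c{c}o determined the automorphisms of the $k$-th derivative relaxation of a regular rank-one generated hyperbolicity cone of degree $d$, for $1\le k\le d-3$: they are the automorphisms of the cone that fix the ray of differentiation. We ask how much symmetry a cone needs in order to dispense with the rank-one hypothesis. We prove that the formula holds for every regular homogeneous cone, in the same range of $k$, provided that the minimal polynomial is the one differentiated. In fact, among such cones, a relaxation of a given order in this range determines both the cone and the ray. We then show that orbits of codimension one are not enough. In every dimension $n\ge4$ we construct a cone with such orbits and with a quartic minimal polynomial for which the formula fails at $k=1$ for almost every direction, even though the derivative polynomial is also minimal.
\end{abstract}

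\section{Introduction}\label{sec:int}

The purpose of this work is to find out how far a formula for the automorphisms of derivative relaxations extends among cones with many symmetries. Such cones are central in conic optimization. The symmetric cones underlie linear, second-order cone and semidefinite programming. They belong to the larger class of \emph{homogeneous} cones, whose interior is a single orbit of the automorphism group \cite{V63}. One step further lie the \emph{semi-homogeneous} cones, where the orbits have codimension one \cite{Hi14,VOCH}.

G\"uler \cite{Gu97} showed that homogeneous cones are hyperbolicity cones. A hyperbolicity cone $\Lp=\Lp(p,e)$ has derivative relaxations $\Lp^{(k)}$, obtained by differentiating $p$ along $e$ \cite{Re06}. Ito and Louren\c{c}o \cite[Theorem~3.15]{IL23} proved that
\begin{equation}\label{eq:formula}
\Aut(\Lp^{(k)})=\{g\in\Aut(\Lp)\mid g(\R_+e)=\R_+e\},\qquad 1\le k\le \deg p-3,
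\end{equation}
when $\Lp$ is regular and \emph{rank-one generated} (ROG), meaning that its extreme rays have hyperbolic rank one. Symmetric cones are ROG, and Orlitzky \cite{Or23} related the resulting groups to Jordan automorphisms.

Two questions were left in \cite[Section~5]{IL23}: whether homogeneous cones are ROG, and for which cones \eqref{eq:formula} holds. Gouveia, Ito and Louren\c{c}o \cite{GIL24} answered the first in the negative, the five-dimensional Vinberg cone being a counterexample. This leaves open whether \eqref{eq:formula} itself holds for homogeneous cones.

The proof in \cite{IL23} finds the extreme rays of $\Lp$ among the faces of $\Lp^{(k)}$, and this cannot be done for homogeneous cones. Consider the homogeneous cone with minimal polynomial $\prod_{i=1}^N(y_ix-z_i^2)$, which for $N=2$ is the Vinberg cone. The nonnegative $x$-axis is an extreme ray of rank $N$, and it passes through the \emph{interior} of $\Lp^{(k)}$ for all $N\le k\le 2N-3$.

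We obtain the following results.
\begin{itemize}
\item Formula \eqref{eq:formula} holds for every regular homogeneous cone, with $p$ its minimal polynomial and $e$ any interior point (Theorem~\ref{theo:aut}). More strongly, if two such cones have the same $k$-th relaxation, with $k$ in the stated range for both, then the cones and the rays of differentiation coincide (Theorem~\ref{theo:unique}). As an application, passing to $\Lp^{(k)}$ lowers the Lyapunov rank by exactly $\dim\Lp-1$ (Corollary~\ref{cor:lya}).

\item Homogeneity cannot be weakened to semi-homogeneity. Theorem~\ref{theo:semi} gives a counterexample with $\deg p=4$ and $k=1$ in every dimension $n\ge4$. The smallest is a hyperplane section of the Vinberg cone. In these examples both $p$ and $D_ep$ are minimal, so the failure is not caused by the redundant factors discussed in \cite[Section~5]{IL23}. With orbits of codimension two, \eqref{eq:formula} can fail for every admissible pair $(\deg p,k)$. For homogeneous cones, the minimality of $p$ cannot be dropped.
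\end{itemize}

The proof of the positive result starts from a single, carefully chosen rank-one element. Comparing two homogeneous structures at that element yields a second-order differential equation, which forces the two directions to agree. The cone is then recovered from the Taylor polynomial of order three of $p$ at $e$.

Section~\ref{sec:prel} collects the background on hyperbolicity cones and homogeneous cones. Section~\ref{sec:aut} contains the proof of \eqref{eq:formula} for homogeneous cones, and Section~\ref{sec:app} the applications and counterexamples. A few remaining problems are listed in Section~\ref{sec:open}.

\section{Preliminaries}\label{sec:prel}

Throughout, $V$ is a finite-dimensional real vector space and $D_a$ is the derivative along $a\in V$. A closed convex cone is \emph{regular} if it contains no line and has nonempty interior. We write $\Aut(\mathcal K)$ for the group of linear bijections mapping $\mathcal K$ onto itself. For a polynomial $f$ we put $\lin f=\{z\in V\mid D_zf=0\}$.

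\subsection{Hyperbolicity cones}

Let $p$ be a form of degree $d$ that is hyperbolic along $e$, scaled so that $p(e)=1$. The \emph{eigenvalues} of $b\in V$ are the $d$ real roots of $t\mapsto p(te-b)$, and the \emph{rank} of $b$ is the number of nonzero ones. The cone $\Lp=\Lp(p,e)$ consists of the points with nonnegative eigenvalues. Its interior is the connected component of $\{p\neq0\}$ containing $e$.

Let $s_j(b)$ be the $j$-th elementary symmetric function of the eigenvalues of $b$. Then
\begin{equation}\label{eq:sj}
p(b+te)=\sum_{j=0}^d s_j(b)t^{d-j},\qquad D_es_j=(d-j+1)s_{j-1}.
\end{equation}
The $k$-th \emph{derivative relaxation} is
\[
\Lp^{(k)}=\Lp^{(k)}(p,e)=\Lp(s_{d-k},e)=\{b\mid s_1(b)\ge0,\dots,s_{d-k}(b)\ge0\},
\]
see \cite{Re06}. We call $p$ \emph{minimal} if it has the least degree among the hyperbolic polynomials that define $\Lp$.

\begin{proposition}\label{prop:hyp}
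The following statements hold.
\begin{enumerate}[$(i)$]
\item\label{h:lin} The space $\lin p$ equals $\Lp\cap-\Lp$ and consists of the points of rank zero. Moreover, $\lin s_j=\lin p$ for $2\le j\le d$.
\item\label{h:cons} If $s_{j-1}(b)=s_j(b)=0$ with $2\le j\le d$, then $b$ has rank at most $j-2$.
\item\label{h:min} If $p$ is minimal, then it is squarefree and divides every polynomial vanishing on the boundary of $\Lp$. Every $g\in\Aut(\Lp)$ multiplies $p$ by a positive constant and preserves the rank on $\Lp$.
\item\label{h:wr} Let $p$ be squarefree, $\Lp$ regular, and $a,b\in\Lp$ with $a\ne0$. Then $D_ap$ is hyperbolic along $e$, its cone contains $\Lp$, and
\[
W_{a,b}\,p:=D_ap\cdot D_bp-p\cdot D_aD_bp\ \ge0\quad\text{on }V.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The first part of \ref{h:lin} is in \cite{Gar} and \cite[Proposition~11]{Re06}. By \eqref{eq:sj}, a point has rank zero with respect to $s_j$ exactly when $s_1,\dots,s_j$ vanish there. Since $s_1^2-2s_2$ is the sum of the squared eigenvalues, the second part follows. Item \ref{h:cons} holds because a multiple root of the derivative of a real-rooted polynomial is a root of that polynomial. For \ref{h:min} see \cite[Lemma~2.1]{HV07}, \cite[Section~2]{GIL24} and \cite[Propositions~2.6 and~2.8]{IL23}. Item \ref{h:wr} follows from \cite[Theorem~3.1]{KPV} by continuity.
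\end{proof}

\subsection{Homogeneous cones and frames}

We isolate the part of Vinberg's theory that we need. A \emph{relative invariant} of a connected linear group $H$ is a nonzero polynomial $f$ such that $f\circ h$ is a multiple of $f$ for all $h\in H$. Divisors of relative invariants are relative invariants, and unipotent elements of $H$ leave relative invariants unchanged.

\begin{definition}[Frames]\label{def:frame}
Suppose that $\Lp(p,e)$ is regular. A \emph{frame} for $(p,e)$ consists of a decomposition
\[
V=\bigoplus_{1\le j\le i\le r}V_{ij},\qquad V_{ii}=\R c_i\ne\{0\},\qquad e=c_1+\dots+c_r,
\]
and a linear map $u\mapsto T_u$ from $V$ onto a Lie algebra $\mathfrak h$ of operators on $V$, such that:
\begin{enumerate}[$(i)$]
\item $T_ue=u$ for all $u\in V$;
\item the operators $X_l:=T_{c_l}$ satisfy $X_lu=\frac12(\delta_{li}+\delta_{lj})u$ and $[X_l,T_u]=\frac12(\delta_{li}-\delta_{lj})T_u$ for $u\in V_{ij}$;
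\item $p$ is a relative invariant of the connected group $H$ with Lie algebra $\mathfrak h$.
\end{enumerate}
\end{definition}

Since $H$ is connected and preserves $\{p\ne0\}$, we have $H\subseteq\Aut(\Lp)$.

\begin{proposition}[Vinberg \cite{V63}, Ishi \cite{Is00,Is06}]\label{prop:std}
Let $\Lp(p,e)$ be regular and homogeneous, with $p$ minimal. Then $(p,e)$ has a frame such that $\inte\Lp=He$ and every point of $\Lp$ equals $h\sum_{i\in I}c_i$ for some $h\in H$ and $I\subseteq\{1,\dots,r\}$.
\end{proposition}
\begin{proof}
Use the matrix realization of \cite[\S3.1]{Is06}, recalled in \cite[Section~2]{Na24}. There $V$ is a space of symmetric block matrices with scalar diagonal blocks, and $V_{ij}$ corresponds to the block $(i,j)$. By homogeneity we may take $e$ to be the identity matrix. Put $T_ub=\check ub+b\check u^{\mathsf T}$, where $\check u$ is lower triangular and $\check u+\check u^{\mathsf T}=u$. These operators form the Lie algebra of the transitive triangular group. Conditions $(i)$ and $(ii)$ are immediate, and $(iii)$ is Proposition~\ref{prop:hyp}\ref{h:min}. The description of the orbits is in \cite[Section~3]{Is00}; see also \cite[Section~3]{GIL25}.
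\end{proof}

We call such frames \emph{standard}. An automorphism $g$ of $\Lp$ carries a standard frame at $e$ to a standard frame at $ge$.

\paragraph{Weights and coordinates}
Fix any frame. The \emph{$i$-weight} of a relative invariant $f$ is the number $\sigma_i(f)$ with $f\circ\exp(tX_i)=\exp(t\sigma_i(f))f$. Since
\[
f\Big(\sum_i x_ic_i\Big)=f(e)\prod_i x_i^{\sigma_i(f)}\qquad(x_i>0)
\]
and $f(e)\ne0$ (the orbit $He$ is open), the weights are nonnegative integers. We call $\sigma_i:=\sigma_i(p)$ the \emph{weight of the index $i$}. It is the rank of $c_i\in\Lp$, so $\sigma_i\ge1$.

The eigenspaces of $X_i$ for the eigenvalues $1,\frac12,0$ give a splitting
\begin{equation}\label{eq:split}
V=\R c_i\oplus Z_i\oplus U_i .
\end{equation}
When $i$ is fixed we write $(y,z,x)$ for $yc_i+z+x$, and $e=(1,0,\bar e)$.

Let $0\ne u\in V_{ij}$ with $j<i$. The operator $T_u$ raises the eigenvalue of $X_i$ by $\frac12$ and lowers that of $X_j$ by $\frac12$. Hence $T_u$ is nilpotent, $T_uc_l=0$ for $l\ne j$, $T_uc_j=u$, and $T_uu\in\R c_i$. Thus
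\begin{equation}\label{eq:parabola}
\exp(tT_u)c_j=c_j+tu+t^2\kappa c_i,\qquad T_uu=2\kappa c_i .
\end{equation}
Here $\kappa>0$, because this curve lies in the regular cone $\Lp$.

\paragraph{Rank-one elements}
For $v\in\Lp$ of rank one, define $L(v):=\lin D_vp$.

\begin{lemma}\label{lem:L}
If $\sigma_i=1$, then $L(c_i)=\R c_i\oplus Z_i$. If $\Lp$ is regular and homogeneous and $p$ is minimal, then every $v\in\Lp$ of rank one satisfies $D_v^2p=0$, and $D_z^3p=0$ for all $z\in L(v)$.
\end{lemma}
\begin{proof}
If $\sigma_i=1$, then $p=y\Delta(x)-N(z,x)$ with $N$ a quadratic form in $z$. So $\R c_i\oplus Z_i\subseteq L(c_i)$, and $p$ has degree at most two along this subspace. If $x\in U_i\cap L(c_i)$, then $p(e+tx)=\Delta(\bar e+tx)=1$ for all $t$. Hence $x$ has rank zero and $x=0$. For the second assertion, Proposition~\ref{prop:std} gives $v=hc_i$ with $h\in H$ and $\sigma_i=1$.
\end{proof}

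\section{Homogeneous cones and their derivative relaxations}\label{sec:aut}

We first study the shape of the minimal polynomial of a homogeneous cone. Then we solve the differential equation on which the main proof rests.

\subsection{Terminal indices and the minimal polynomial}

An index $i$ of a frame is \emph{terminal} if $V_{li}=\{0\}$ for all $l>i$. In that case $Z_i=\bigoplus_{j<i}V_{ij}$ and $H$ fixes the ray $\R_+c_i$. For $x\in U_i$ we define an operator $A(x)=A_i(x)$ on $Z_i$ by $A(x)\zeta=T_\zeta x$. It is linear in $x$, and $A(\bar e)=I$. The next lemma is a polynomial form of Rothaus's inductive construction of homogeneous cones \cite{Ro66}.

\begin{lemma}[Expansion at a terminal index]\label{lem:border}
Let $i$ be a terminal index of a frame for $(p,e)$.
\begin{enumerate}[$(i)$]
\item\label{b:1} There is an inner product on $Z_i$ for which every $A(x)$ is self-adjoint and every relative invariant $f$ satisfies
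\[
f(y,z,x)=f(1,0,x)\,\varphi_i^{\,\sigma_i(f)},\qquad \varphi_i:=y-\ip{A(x)^{-1}z}{z}.
\]
If $f$ is squarefree, then $\sigma_i(f)\le1$.
\item\label{b:2} Suppose that $\sigma_i=1$ and $d\ge2$, and put $\Delta(x)=p(1,0,x)$. Then $\Delta$ is hyperbolic along $\bar e$ with a regular cone, and deleting the index $i$ gives a frame for $(\Delta,\bar e)$. Every eigenvalue of $A(x)$ is an eigenvalue of $x$ with respect to $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{b:1} Define a bilinear form on $Z_i$ by $T_\zeta z=2\ip{\zeta}{z}c_i$. The operators $T_\zeta$ with $\zeta\in Z_i$ commute, because $1$ is not an eigenvalue of $[X_i,\cdot\,]$ on $\mathfrak h$. Applying them to $x$ gives $\ip{\zeta}{A(x)\zeta'}=\ip{\zeta'}{A(x)\zeta}$. So the form is symmetric (take $x=\bar e$) and $A(x)$ is self-adjoint. The unipotent map
\[
\exp(T_\zeta)(y,z,x)=\big(y+2\ip{\zeta}{z}+\ip{A(x)\zeta}{\zeta},\ z+A(x)\zeta,\ x\big)
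\]
preserves $f$. Choosing $\zeta=-A(x)^{-1}z$ gives $f(y,z,x)=f(\varphi_i,0,x)$, which is the formula.

In particular,
\[
p(te+z)=t^{d-2\sigma_i}\big(t^2-\ip zz\big)^{\sigma_i}\qquad(z\in Z_i).
\]
For $z\neq0$ the roots are real and not all zero, so $\ip zz>0$. Finally, if $\sigma_i(f)\ge2$, then $f$ has a repeated factor in $\R(z,x)[y]$. By Gauss's lemma it is not squarefree.

\ref{b:2} For $x\in U_i$ we have $p(x+te)=t\Delta(x+t\bar e)$, which gives hyperbolicity and regularity. The $T_u$ with $u\in U_i$ form the centralizer of $X_i$ in $\mathfrak h$, so they preserve \eqref{eq:split}. As $T_ue=u$, they satisfy $T_uc_i=0$ and $T_u\bar e=u$. Their restrictions to $U_i$ therefore define a frame. Since $p=\Delta\varphi_i$ is a polynomial, so is $\Delta A^{-1}$. Hence $\Delta(x+t\bar e)(A(x)+tI)^{-1}$ has no poles in $t$, which proves the last claim.
\end{proof}

We call $(\Delta,\bar e)$, with this frame, the \emph{base at $i$}. Let $E_j(x)$ be the $j$-th elementary symmetric function of the $d-1$ eigenvalues of $x\in U_i$ with respect to $\Delta$. Expanding $p=\Delta\varphi_i$ along $e$ gives, for $j\ge2$,
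\begin{equation}\label{eq:expand}
s_j(y,z,x)=yE_{j-1}(x)+E_j(x)-\ip{M_{j-2}(x)z}{z},\qquad M_j:=\sum_{l=0}^j(-1)^lE_{j-l}A^l .
\end{equation}
On an eigenvector of $A(x)$ with eigenvalue $\lambda$, the operator $M_j(x)$ acts as the $j$-th elementary symmetric function of the $d-2$ eigenvalues of $x$ that remain after one copy of $\lambda$ is removed.

To a terminal index $i$ of weight one we attach the closed convex cone
\[
\Gamma_i:=\{(y,z,x)\mid y-2\ip\zeta z+\ip{A(x)\zeta}{\zeta}\ge0\ \text{ for all }\zeta\in Z_i\}.
\]
Let $b=(y,z,x)$ and $\hat b=(\hat y,\hat z,\hat x)$, with $A(\hat x)$ invertible. Since $W_{c_i,b}\,p=\Delta^2D_b\varphi_i$,
\begin{equation}\label{eq:wr}
(W_{c_i,b}\,p)(\hat b)=\Delta(\hat x)^2\big(y-2\ip\zeta z+\ip{A(x)\zeta}{\zeta}\big),\qquad \zeta=A(\hat x)^{-1}\hat z .
\end{equation}
Hence $\Gamma_i=\{b\mid W_{c_i,b}\,p\ge0\text{ on }V\}$. In particular, $\Gamma_i$ is invariant under $H$.

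\begin{lemma}\label{lem:pointed}
If all terminal indices of a frame have weight one, then the intersection $\Gamma$ of the cones $\Gamma_i$, over the terminal indices $i$, contains no line.
\end{lemma}
\begin{proof}
The subspace $N=\Gamma\cap-\Gamma$ is invariant under $\mathfrak h$, so it is the sum of the spaces $N\cap V_{ij}$. Suppose that $0\ne u\in N\cap V_{ij}$, with $i+j$ as large as possible. If $j<i$, then $T_uu\in N$ and so $c_i\in N$ by \eqref{eq:parabola}, contrary to the choice of $i+j$. Thus $j=i$ and $c_i\in N$. For $w\in V_{li}$ with $l>i$ we get $w=T_wc_i\in N$, so $w=0$. Therefore $i$ is terminal. But $-c_i\notin\Gamma_i$, a contradiction.
\end{proof}

The next proposition is close to the realization of homogeneous cones by Yamasaki and Nomura \cite{YN15} and to the theory of basic relative invariants \cite{Is01,Na14}. We prove it in the form that we need.

\begin{proposition}\label{prop:structure}
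Let $\Lp(p,e)$ be regular and homogeneous, with $p$ minimal, and fix a standard frame.
\begin{enumerate}[$(i)$]
\item\label{s:1} Every terminal index has weight one, and $\Lp=\Gamma$.
\item\label{s:2} If $i$ is terminal, then every terminal index of the base at $i$ has weight one.
\item\label{s:3} For $3\le m\le d-1$, the polynomial $s_m$ is irreducible.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{s:1} The weights are one by Lemma~\ref{lem:border}\ref{b:1}, since $p$ is squarefree. Proposition~\ref{prop:hyp}\ref{h:wr} gives $\Lp\subseteq\Gamma$. Let $\preceq$ be the order defined by $\Gamma$. By Lemma~\ref{lem:pointed}, the set $\{b\mid -e\preceq b\preceq e\}$ is bounded. So there is $\varepsilon>0$ such that $(1-\varepsilon)e\preceq b\preceq(1+\varepsilon)e$ implies $b\in\inte\Lp=He$.

Let $b\in\inte\Gamma$ be a limit of points $h_\nu e$ with $h_\nu\in H$. For large $\nu$ we have $(1-\varepsilon)h_\nu e\preceq b\preceq(1+\varepsilon)h_\nu e$. As $H$ preserves $\preceq$, it follows that $h_\nu^{-1}b\in He$. Thus $He$ is open and closed in $\inte\Gamma$, and $\Lp=\Gamma$.

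\ref{s:2} For each terminal index $l$, let $\Delta_l=D_{c_l}p$ be the polynomial of its base. Let $g_l$ be the squarefree part of $\det A_l$, with $g_l=1$ if $Z_l=\{0\}$. Since $\Delta_lA_l^{-1}$ is polynomial, $\det A_l$ divides a power of $\Delta_l$. So $\det A_l$ and $g_l$ are relative invariants.

The univariate polynomial $t\mapsto g_l(x-t\bar e)$ vanishes at every eigenvalue of the diagonalizable operator $A_l(x)$, and so it annihilates $A_l(x)$. Its constant term is $g_l(x)$. Hence $g_lA_l^{-1}$ is polynomial, and so is
\[
f_l:=g_l\varphi_l=g_l\,p/\Delta_l .
\]

We claim that $f_l$ vanishes at each boundary point $b=(y,z,x)$ of $\Gamma_l$. The operator $A_l(x)$ is positive semidefinite. If it is definite, then $\varphi_l(b)=0$. Otherwise $g_l(x)=0$, while $0\le\varphi_l(b+te)\le y+t$ for $t>0$, and we let $t\to0$. This proves the claim. By \ref{s:1} and Proposition~\ref{prop:hyp}\ref{h:min}, $p$ divides $\prod_lf_l$.

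Now let $j$ be a terminal index of the base at $i$. Its weight there is $\sigma_j$. By \ref{s:1} we may assume that $j$ is not terminal in the original frame. Then $\sigma_j(\Delta_l)=\sigma_j$ for all terminal $l$, and so
\[
\sigma_j\le\sum_l\sigma_j(f_l)=\sum_l\sigma_j(g_l).
\]
For $\nu<l$, the operator $A_l(\sum_{\mu\ne l}x_\mu c_\mu)$ acts on $V_{l\nu}$ as multiplication by $x_\nu$. If $l\ne i$, then either $l<j$ or $V_{lj}=\{0\}$, so $\sigma_j(\det A_l)=0$ and $\sigma_j(g_l)=0$. Finally, Lemma~\ref{lem:border}\ref{b:1}, applied to the base at $i$, gives $\sigma_j(g_i)\le1$. Therefore $\sigma_j=1$.

\ref{s:3} Put $k=d-m$ and use \eqref{eq:expand} at a terminal index $i$. If $s_m$ is reducible, it has a nonconstant homogeneous factor $g$ that does not involve $y$. Then $g$ divides $E_{m-1}$. So $g$ depends only on $x$, and it also divides $E_m$.

Let $b=(y,z,x)$ be a real zero of $g$. By Proposition~\ref{prop:hyp}\ref{h:cons}, $\Delta(x+t\bar e)$ is divisible by $t^{k+1}$. The function $\varphi_i(b+te)$ has at most a simple pole at $t=0$, so $p(b+te)$ is divisible by $t^k$. Its coefficient of $t^k$ is $s_m(b)=0$. Hence zero is an eigenvalue of $b$ of multiplicity at least $k+1\ge2$. Every line parallel to $e$ contains a real zero of $g$, because $g$ divides a hyperbolic polynomial. So every point of $V$ has a repeated eigenvalue, which is impossible for squarefree $p$.
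\end{proof}

A rank-one element need not belong to a terminal index of any frame. The following sufficient condition has the advantage that it can be read off from a derivative relaxation. The additional automorphisms in its proof are of the kind studied by Vinberg \cite{V65}.

\begin{lemma}[Recognizing a terminal index]\label{lem:leaf}
Let $\Lp(p,e)$ be regular and homogeneous, with $p$ minimal. Suppose that $v$ maximizes $\dim L(v)$ among the rank-one elements of $\Lp$. Then $(p,e)$ has a standard frame with a terminal index $i$ such that $\R_+v=\R_+c_i$.
\end{lemma}
\begin{proof}
Fix a standard frame. By Proposition~\ref{prop:std}, the orbit $\Aut(\Lp)v$ contains some $c_j$. Take the largest such $j$. We claim that it is terminal.

Otherwise, choose $i>j$ and $0\ne u\in V_{ij}$, and put $T=T_u$ and $Y=2(X_i-X_j)$. Then $[Y,T]=2T$. The maps $\exp(tT)$ preserve $p$, and $D_{c_j}^2p=0$. Letting $t\to\infty$ in \eqref{eq:parabola} gives $D_{c_i}^2p=0$. Hence $\sigma_i=\sigma_j=1$, and the maps $\exp(tY)$ preserve $p$ too.

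Let $V^{(\nu)}$, for $-2\le\nu\le2$, be the eigenspaces of $Y$. We have $V^{(-2)}=\R c_j$ and $V^{(2)}=\R c_i$. By Lemma~\ref{lem:L},
\[
L(c_j)=\R c_j\oplus V_{ij}\oplus V^{(-1)},\qquad L(c_i)=\R c_i\oplus V_{ij}\oplus V^{(1)} .
\]
Suppose that $z\in V^{(-1)}$ and $Tz=0$. Applying $\exp(tT)$ to the identity $D_zD_{c_j}p=0$ and taking the coefficient of $t^2$, we find $z\in L(c_i)$. So $z=0$. Thus $T:V^{(-1)}\to V^{(1)}$ is injective, and it is bijective because $\dim L(c_j)\ge\dim L(c_i)$.

It follows that $V$ is the direct sum of $\operatorname{span}(c_j,u,c_i)$, of planes $\operatorname{span}(z,Tz)$ with $z\in V^{(-1)}$, and of $V^{(0)}\cap\ker T$. On these summands, $Y$ and $T$ act as the diagonal and the raising generator of $\mathfrak{sl}_2$ in the three-dimensional, two-dimensional and trivial representations, respectively. We obtain a representation of $\mathrm{SL}_2(\R)$ on $V$. Among the forms of degree $d$, the polynomial $p$ is a highest weight vector of weight zero, so it is invariant. Being connected, $\mathrm{SL}_2(\R)$ acts by automorphisms of $\Lp$. Its Weyl element maps $\R_+c_j$ to $\R_+c_i$, contrary to the choice of $j$. This proves the claim.

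Choose $g\in\Aut(\Lp)$ with $gc_j=v$. It carries our frame to a standard frame at $ge$, whose group $gHg^{-1}$ fixes $\R_+v$. An element of this group mapping $ge$ to $e$ then gives the required frame.
\end{proof}

\subsection{A rigid differential equation}

On $\R^d$, the elementary symmetric polynomials satisfy the Euler--Poisson--Darboux equations $(\partial_i-\partial_j)s_m+(x_i-x_j)\partial_i\partial_js_m=0$, in which both directions lie on the boundary of the orthant. Equation \eqref{eq:epd} below has the same shape, with two interior directions $e$ and $a$. We show that it holds only in the trivial way.

\begin{lemma}\label{lem:epd}
Suppose that $(p,e)$ has a frame in which all terminal indices have weight one, and let $3\le m\le d$.
\begin{enumerate}[$(i)$]
\item\label{e:1} Some point of $V$ has eigenvalues $1,-1,0,\dots,0$.
\item\label{e:2} Let $a\in\inte\Lp(s_{m-1},e)$, let $\theta\in\R$, and let $\ell$ be a linear form such that
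\begin{equation}\label{eq:epd}
D_as_m-\theta s_{m-1}+\ell\,D_as_{m-1}=0 .
\end{equation}
Then $\ell=0$ and $(d-m+1)a=\theta e$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{e:1} If some $V_{ij}$ with $j<i$ is nonzero, then the largest such $i$ is terminal, and any unit vector of $Z_i$ will do. Otherwise all indices are terminal, and we take $c_1-c_2$.

\ref{e:2} Apply $D_e^{m-3}$ to \eqref{eq:epd} and use \eqref{eq:sj}. The terms in which a derivative falls on $\ell$ are multiples of $D_as_3$. After division by a positive constant we get
\begin{equation}\label{eq:epd3}
\gamma D_as_3-\theta s_2+\ell\,D_as_2=0
\end{equation}
for some $\gamma\in\R$. Equip $V$ with the inner product given by $(b\,|\,b)=s_1(b)^2-2s_2(b)$, and write $\ell=(w\,|\,\cdot\,)$. We will show that $\pm w\in\Gamma_i$ for each terminal index $i$.

Fix such an $i$ and write $a=(a_y,a_z,a_x)$. By \eqref{eq:expand},
\[
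s_2=yE_1+E_2-\ip zz,\qquad s_3=yE_2+E_3-\ip{(E_1(x)I-A(x))z}{z}.
\]
Thus $(b\,|\,b)=y^2+2\ip zz+E_1(x)^2-2E_2(x)$. So the splitting \eqref{eq:split} is orthogonal, and on $U_i$ we have
\begin{equation}\label{eq:polar}
E_1(x)=(\bar e\,|\,x),\qquad D_{a_x}E_2(x)=(\alpha\bar e-a_x\,|\,x),\qquad\text{where }\alpha:=E_1(a_x).
\end{equation}
The form $s_2$ is nondegenerate and Lorentzian. Its cone contains $c_i\ne0$ and has $a$ in its interior. Therefore $\alpha=D_{c_i}D_as_2>0$.

For $\eta\in L(c_i)$, the operator $D_\eta D_{c_i}$ annihilates $s_2$ and $s_3$. Applying it to \eqref{eq:epd3} gives
\[
\alpha\,\ell(\eta)+\ell(c_i)D_\eta D_as_2=0 .
\]
The choice $\eta=c_i$ shows that $\ell(c_i)=0$, and then $\ell$ vanishes on $L(c_i)$. Hence $w\in U_i$.

Next, the coefficient of $y$ in \eqref{eq:epd3} is $\gamma D_{a_x}E_2-\theta E_1+\alpha\ell$. By \eqref{eq:polar}, its vanishing means that
\[
\alpha w=\gamma a_x-(\gamma\alpha-\theta)\bar e .
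\]
The vanishing of the part of \eqref{eq:epd3} that is quadratic in $z$ means that
\[
\gamma A(a_x)-(\gamma\alpha-\theta)I=0 .
\]
Since $A(\bar e)=I$, these two equations give $A(w)=0$. Thus $\pm w\in\Gamma_i$.

By Lemma~\ref{lem:pointed}, $w=0$. Now \eqref{eq:epd} and \eqref{eq:sj} say that $(d-m+1)a-\theta e$ lies in $\lin s_m=\{0\}$.
\end{proof}

\subsection{Automorphisms of the derivative relaxations}

\begin{theorem}[One relaxation determines the cone and the direction]\label{theo:unique}
Let $\Lp=\Lp(p,e)$ and $\Lp'=\Lp(p',e')$ be regular homogeneous cones in $V$, with $p$ and $p'$ minimal. Let $1\le k\le\min(\deg p,\deg p')-3$. If $\Lp^{(k)}(p,e)=\Lp^{(k)}(p',e')$, then $\Lp=\Lp'$ and $\R_+e=\R_+e'$.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the common relaxation. Primes will mark the objects attached to $(p',e')$. By Proposition~\ref{prop:structure}\ref{s:3}, $D_e^kp$ and $D_{e'}^kp'$ are irreducible, so both are minimal polynomials of $\mathcal K$. Hence $p$ and $p'$ have the same degree $d$, and $s_m$ is a positive multiple of $s_m'$, where $m=d-k\ge3$.

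\emph{Step 1: a common terminal index.} The rank-one elements of $\Lp$ are exactly the nonzero $v\in\mathcal K$ with $D_v^2s_m=0$. One inclusion follows from Lemma~\ref{lem:L}. Conversely, if $D_v^2s_m=0$, then $D_v^2s_3=D_v^2s_2=0$, so $s_2(v)=s_3(v)=0$. Thus $v\ne0$ has rank one by Proposition~\ref{prop:hyp}, and $s_1(v)\ge0$ gives $v\in\Lp$.

For such a $v$, Proposition~\ref{prop:hyp}\ref{h:lin} applied to $D_vp$ gives $L(v)=\lin D_vs_m$, because $D_vs_m$ has degree $m-1\ge2$. Therefore $\Lp$ and $\Lp'$ have the same rank-one elements and the same spaces $L(v)$. By Lemma~\ref{lem:leaf}, we can choose standard frames for $(p,e)$ and $(p',e')$, and a terminal index in each, whose splittings \eqref{eq:split} are
\[
V=\R c\oplus Z\oplus U=\R c'\oplus Z'\oplus U',\qquad c'=\rho c,\quad\rho>0,\qquad \R c\oplus Z=\R c\oplus Z' .
\]
In the coordinates of the first splitting,
\[
Z'=\{(\ip\zeta z,z,0)\mid z\in Z\},\qquad U'=\{(\ell(x),Cx,x)\mid x\in U\}
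\]
for some $\zeta\in Z$, some linear form $\ell$ and some linear map $C:U\to Z$. Formula \eqref{eq:expand} for the second frame, together with $D_{\bar e'}E'_m=kE'_{m-1}$, shows that
\begin{equation}\label{eq:two}
D_{z'}s_m=0\quad(z'\in Z')\qquad\text{and}\qquad D_{\bar e'}s_m=k\rho\,D_cs_m\qquad\text{at all points of }U'.
\end{equation}
The base $(\Delta,\bar e)$ of the first frame has degree $d-1\ge m$. By Proposition~\ref{prop:structure}\ref{s:2}, Lemma~\ref{lem:epd} applies to it.

\emph{Step 2: $\zeta=0$ and $C=0$.} By \eqref{eq:expand}, the first identity in \eqref{eq:two} reads
\begin{equation}\label{eq:shift}
2M_{m-2}(x)Cx=E_{m-1}(x)\zeta\qquad(x\in U).
\end{equation}
Let $x_0\in U$ have eigenvalues $1,-1,0,\dots,0$ with respect to $\Delta$, and suppose that $\zeta\ne0$. Choose an eigenvector $\xi$ of $A(x_0)$ with $\ip\zeta\xi\ne0$, and let $\lambda$ be its eigenvalue. Let $\mu_1,\dots,\mu_{d-2}$ be the eigenvalues of $x_0$ that remain after removing $\lambda$. They are not all equal, because $d-1\ge3$.

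Let $P_j(t)$ be the $j$-th elementary symmetric function of $\mu_1+t,\dots,\mu_{d-2}+t$. Put $x=x_0+t\bar e$ in \eqref{eq:shift} and take the inner product with $\xi$:
\[
2P_{m-2}(t)\ip{C(x_0+t\bar e)}{\xi}=\big(P_{m-1}(t)+(\lambda+t)P_{m-2}(t)\big)\ip\zeta\xi .
\]
So $P_{m-1}$, which has degree $m-1\ge2$, is divisible by its derivative $kP_{m-2}$. Hence it is a multiple of $(t-t_0)^{m-1}$ for some real $t_0$. Differentiating, we get $P_1(t_0)=P_2(t_0)=0$, so $\sum_j(\mu_j+t_0)^2=0$. This contradiction shows that $\zeta=0$. As $M_{m-2}(x)$ is invertible near $\bar e$, \eqref{eq:shift} now gives $C=0$.

\emph{Step 3: the directions agree.} We can write $\bar e'=(\ell(a),0,a)$ with $a\in U$. The point $e'=\rho c+\bar e'$ is interior to $\mathcal K$. By Proposition~\ref{prop:hyp}\ref{h:wr}, $\mathcal K$ is contained in the cone of $D_cs_m=E_{m-1}$. So $a\in\inte\Lp(E_{m-1},\bar e)$. By \eqref{eq:expand}, the second identity in \eqref{eq:two} reads
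\[
D_aE_m-\big(k\rho-\ell(a)\big)E_{m-1}+\ell\,D_aE_{m-1}=0 .
\]
Lemma~\ref{lem:epd}\ref{e:2} gives $\ell=0$ and $ka=k\rho\bar e$. Therefore $e'=\rho e$.

\emph{Step 4: the cones agree.} Rescale so that $e'=e$ and $p'(e)=1$. Then $s_m=s_m'$, and \eqref{eq:sj} gives $s_j=s_j'$ for $j\le3$. In other words, $p$ and $p'$ have the same derivatives of order at most three at $e$.

Let $i$ be any terminal index of the first frame, let $\eta\in Z_i$ and let $b\in\Lp'$. By Step~1, $c_i$ is a rank-one element of both cones, and $\eta\in L(c_i)$ for both. So for $f\in\{p,p'\}$ we have $D_\eta D_{c_i}f=0$ and, by Lemma~\ref{lem:L}, $D_\eta^3f=0$. Consequently
\[
(W_{c_i,b}f)(e+\eta)=\sum_{j=0}^2\frac1{j!}\Big(D_{c_i}f(e)\,D_bD_\eta^jf(e)-D_\eta^jf(e)\,D_bD_{c_i}f(e)\Big).
\]
The right-hand side is the same for $p$ and for $p'$. For $p'$ it is nonnegative by Proposition~\ref{prop:hyp}\ref{h:wr}. Since $\eta$ was arbitrary, \eqref{eq:wr} gives $b\in\Gamma_i$. By Proposition~\ref{prop:structure}\ref{s:1}, $\Lp'\subseteq\Lp$. Exchanging the two cones completes the proof.
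\end{proof}

Step~4 is in the spirit of Schweighofer's relaxations \cite{Sc19}, which also bound a hyperbolicity cone from outside using only the cubic part of its polynomial.

\begin{theorem}\label{theo:aut}
Let $\Lp=\Lp(p,e)$ be a regular homogeneous cone, where $p$ is minimal and has degree $d\ge4$. Then, for $1\le k\le d-3$,
\[
\Aut(\Lp^{(k)})=\{g\in\Aut(\Lp)\mid g(\R_+e)=\R_+e\}.
\]
\end{theorem}
\begin{proof}
For a linear bijection $g$, the cone $g\Lp$ is regular and homogeneous, with minimal polynomial $p\circ g^{-1}$. Its $k$-th relaxation along $ge$ is $g\Lp^{(k)}$. If $g\Lp^{(k)}=\Lp^{(k)}$, then Theorem~\ref{theo:unique} gives $g\Lp=\Lp$ and $g(\R_+e)=\R_+e$. Conversely, if these two equalities hold, then $p\circ g^{-1}$ is a positive multiple of $p$, and so $g\Lp^{(k)}=\Lp^{(k)}$.
\end{proof}

\section{Applications and counterexamples}\label{sec:app}

\subsection{The Lyapunov rank and the Vinberg cone}

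The \emph{Lyapunov rank} of a regular cone $\mathcal K$ is $\beta(\mathcal K)=\dim\Aut(\mathcal K)$. The cone is \emph{perfect} exactly when $\beta(\mathcal K)\ge\dim\mathcal K$ \cite[Theorem~1]{OG16}.

\begin{corollary}\label{cor:lya}
Under the assumptions of Theorem~\ref{theo:aut}, let $n=\dim\Lp$. Then $\Lp^{(k)}$ is not homogeneous, and
\[
\beta(\Lp^{(k)})=\beta(\Lp)-n+1 .
\]
In particular, $\Lp^{(k)}$ is perfect if and only if $\beta(\Lp)\ge2n-1$.
\end{corollary}
\begin{proof}
The group $\Aut(\Lp)$ is transitive on the $(n-1)$-dimensional manifold of interior rays, and $\Aut(\Lp^{(k)})$ is the stabilizer of one of them. That ray is also interior to $\Lp^{(k)}$, which is therefore not homogeneous.
\end{proof}

For orthants and real positive semidefinite cones this recovers \cite[Corollary~4.8]{IL23}. We now treat a cone that is not ROG.

\begin{example}[The Vinberg cone]\label{ex:vinberg}
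The Vinberg cone has minimal polynomial $(y_1x-z_1^2)(y_2x-z_2^2)$ \cite[Section~4.1]{GIL24}. Let $e$ be the point with $y_1=y_2=x=1$ and $z_1=z_2=0$. An automorphism fixing $e$ permutes the two factors. Suppose that it fixes both. Then it fixes $x$, which up to scaling is the only linear form that is a directional derivative of both factors. It also fixes their derivatives $y_i+x$ along $e$, so it can only change the signs of $z_1$ and $z_2$. By Theorem~\ref{theo:aut}, $\Aut(\Lp^{(1)})$ is the product of the positive scalars and a dihedral group of order eight.
\end{example}

\subsection{The limits of the formula}

The range of $k$ in Theorem~\ref{theo:aut} cannot be enlarged, since $\Lp^{(d-2)}$ is a second-order cone and $\Lp^{(d-1)}$ is a half-space. The next result shows that the theorem does not survive the loss of a single dimension from the orbits.

\begin{theorem}[Semi-homogeneous counterexamples]\label{theo:semi}
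Let $n\ge4$. For $(y_1,y_2,z,x)\in\R\times\R\times\R^{n-3}\times\R$ put $Q_i=y_ix-\|z\|^2$, and let
\[
\Lp=\{(y_1,y_2,z,x)\mid y_1,y_2,x\ge0,\ Q_1\ge0,\ Q_2\ge0\}.
\]
\begin{enumerate}[$(i)$]
\item\label{c:1} $\Lp$ is a regular hyperbolicity cone with minimal polynomial $p=Q_1Q_2$. There is a subgroup of $\Aut(\Lp)$ whose orbits in $\inte\Lp$ are the level hypersurfaces of $Q_2/Q_1$.
\item\label{c:2} Let $e\in\inte\Lp$ satisfy $Q_1(e)\ne Q_2(e)$. Then $D_ep$ is irreducible, hence minimal, and some $g\in\Aut(\Lp^{(1)})$ satisfies both $g\Lp\ne\Lp$ and $g(\R_+e)\ne\R_+e$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{c:1} The cone contains no line, and it is the intersection of the hyperbolicity cones of $Q_1$ and $Q_2$. Both quadrics are irreducible and each defines an open piece of the boundary, so $p$ is minimal. For $\zeta\in\R^{n-3}$ and $s,t>0$, the maps
\begin{align*}
(y_i,z,x)&\mapsto\big(y_i+2\ip\zeta z+x\|\zeta\|^2,\ z+x\zeta,\ x\big),\\
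(y_i,z,x)&\mapsto(s^2y_i,\ stz,\ t^2x)
\end{align*}
are automorphisms that preserve $Q_2/Q_1$. They move any interior point to $(1,\tau,0,1)$, where $\tau$ is the value of $Q_2/Q_1$ at that point.

\ref{c:2} By \ref{c:1} we may assume that $e=(1,\tau,0,1)$ with $0<\tau\ne1$. Put $Y_1=y_1+x/2$ and $Y_2=y_2+\tau x/2$. Then
\begin{align*}
D_ep&=(y_1+x)Q_2+(y_2+\tau x)Q_1\\
&=2xY_1Y_2-\frac\tau2x^3-\|z\|^2\Big(Y_1+Y_2+\frac{1+\tau}2x\Big).
\end{align*}
This has degree one in $Y_1$, with the irreducible coefficient $2xY_2-\|z\|^2$. That coefficient does not divide $D_ep$, as one sees at $Y_2=0$, $z=0$, $x=1$. So $D_ep$ is irreducible.

Let $g$ exchange $Y_1$ and $Y_2$ while fixing $z$ and $x$. Explicitly,
\[
g(y_1,y_2,z,x)=\Big(y_2+\frac{\tau-1}2x,\ y_1-\frac{\tau-1}2x,\ z,\ x\Big).
\]
It preserves $D_ep$. It also fixes the points with $z=0$, $x=1$ and $Y_1=Y_2$ large, which lie in $\inte\Lp\subseteq\inte\Lp^{(1)}$. Since $\inte\Lp^{(1)}$ is a component of $\{D_ep\ne0\}$, we get $g\in\Aut(\Lp^{(1)})$.

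The image of $(0,0,0,1)\in\Lp$ has a negative coordinate, so $g\Lp\ne\Lp$. Finally, $ge=\big(\frac{3\tau-1}2,\frac{3-\tau}2,0,1\big)$ is not a multiple of $e$.
\end{proof}

For $n=4$, this cone is the section $z_1=z_2$ of the cone in Example~\ref{ex:vinberg}. If orbits of codimension two are allowed, then a simple extension of the $\ell_1$-cone of \cite[Example~3.16]{IL23} covers every degree and every order.

\begin{example}[Orbits of codimension two]\label{ex:polygon}
Let $1\le k\le d-3$, $m=d-k$ and $\omega=\exp(2\pi\sqrt{-1}/(m+1))$. On $\R\times\mathbb C\times\R^{k-1}$ take
\[
p(t,\xi,w)=w_1\cdots w_{k-1}\prod_{j=0}^m\big(t-\operatorname{Re}(\omega^j\xi)\big),\qquad e=(1,0,1,\dots,1).
\]
Then $\Lp$ is the product of an orthant and the cone over a regular polygon, and $p$ is minimal of degree $d$. Scaling $(t,\xi)$ and the $w_j$ separately gives interior orbits of codimension two.

The product over $j$ is invariant under $\xi\mapsto\omega\xi$. So it equals $F(t,|\xi|^2)+R(\xi)$, where $R$ is a linear combination of $\xi^{m+1}$ and $\bar\xi^{m+1}$. Since $D_e^k(w_1\cdots w_{k-1}R)=0$, every rotation of $\xi$ preserves $D_e^kp$ and $e$, and hence $\Lp^{(k)}$. Only finitely many rotations preserve $\Lp$, so \eqref{eq:formula} fails.
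\end{example}

\begin{example}[Minimality is needed]\label{ex:guler}
The polynomial $p=x_1x_2x_3^2$ defines $\R^3_+$. It is the one produced by G\"uler's construction \cite[Section~8]{Gu97}; see \cite[Section~4.2]{GIL24}. For $e=(1,1,1)$,
\[
2D_ep=x_3\big((2x_1+x_3)(2x_2+x_3)-x_3^2\big).
\]
Fix $x_3$, and multiply $2x_1+x_3$ by $s>0$ and $2x_2+x_3$ by $1/s$. These maps form a connected group preserving $D_ep$, so they are automorphisms of $\Lp^{(1)}$. For $s\ne1$ they move $(0,0,1)$ out of $\R^3_+$.
\end{example}

\section{Open questions}\label{sec:open}

For minimal polynomials, formula \eqref{eq:formula} holds for all regular homogeneous cones and fails for some semi-homogeneous ones. Two questions remain.
\begin{itemize}
\item \emph{Are there semi-homogeneous counterexamples with $k\ge2$?} Theorem~\ref{theo:semi} only covers $\deg p=4$ and $k=1$. For the other pairs, our examples have orbits of codimension two.
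\item \emph{Does \eqref{eq:formula} hold for the cone of positive semidefinite completable matrices of every chordal graph?} The minimal polynomial is known \cite[Theorem~3.1]{GIL24}, and Theorem~\ref{theo:aut} settles the homogeneous chordal graphs. In general these cones are neither ROG nor homogeneous.
\end{itemize}

\end{document}
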